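# THE SIZE OF PRICES IN MULTISTAGE STOCHASTIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear programming over a scenario tree, optimal prices exist without a constraint qualification. Their worst-case size is determined for problems with fixed dimensions, bounded costs, bounded integer matrices, and dynamics that are known when the control is chosen. Over $N$ stages, given enough branches and controls, it is $2^{\Theta(N)}$ with one state variable, $2^{\Theta(N^2)}$ with two, and $2^{\Theta((d-1)^N)}$ with $d\ge3$. The lower bounds need no uncertainty beyond independent, identically distributed right-hand sides. Invertible, controllable single-input systems are then classified under history-dependent control bounds and targets. A sum-product estimate shows that their worst-case prices grow at least doubly exponentially unless the characteristic polynomial has one of two special forms. For those forms, with rational coefficients, prices are at most $2^{O(N^2)}$.

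## 1. Introduction

Rockafellar [1] pairs a multistage stochastic program with a dual problem in which prices travel backward through the scenario tree. For linear and piecewise linear-quadratic models, Theorem 6(c) of [1] supplies optimal prices whenever the optimal value is finite. Two uses of that theory depend on how large the prices are. They enter the costs of the subproblems at the nodes, and they determine the weights needed when constraints are replaced by penalties, as [1] recommends. Our aim is to find how far the existence theorem can be strengthened to a bound.

The difficulty lies in the constraints that later stages induce on earlier ones, whose role in duality was studied by Rockafellar and Wets [2]. Under relatively complete recourse these can be ignored, and a stagewise estimate gives prices of size $2^{O(N)}$ over $N$ stages. Complexity bounds for dual dynamic programming, such as [3], [4] and [5], take Lipschitz constants or penalty weights as given. Without a recourse assumption there is the subdeterminant bound of Cook, Gerards, Schrijver and Tardos [6], which is exponential in the number of nodes.

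The closest earlier work is in integer programming. There, doubly exponential bounds are known for the Graver elements of tree-structured matrices, and chains of doubling equations with logarithmic treedepth are used for lower bounds; see Eisenbrand et al. [7] and Klein and Reuter [8]. The bare possibility of doubly exponential numbers is implicit in that work. Its bounds allow a constraint to involve all earlier decisions, so they do not reflect the dimension of a state.

We show first that the state dimension $d$ governs the answer. Suppose the dimensions are fixed, the costs are bounded, the matrices have bounded integer entries, and the successors of each node, at most $b$ in number, receive a common state. The logarithm of the smallest optimal prices is then at most of order

$$\gamma(N)=\begin{cases}N&\text{if } d=1 \text{ or } b=1,\\ N^2&\text{if } d=2,\ b\ge2,\\ \min\{b,d-1\}^N&\text{if } d\ge3,\ b\ge2.\end{cases}\tag{1.1}$$

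Each order is attained with at most $d$ controls, fixed matrices and stagewise independent right-hand sides. The example for the third line uses recursive subdivision, a device going back to Savitch [9].

The second result shows that doubly exponential growth does not require specially designed dynamics. Fix an invertible, controllable system $x_+=Ax+Bu$ with scalar control, and let only the control bounds and terminal targets depend on the scenario. Outside two explicit families, some choice of bounds and targets forces doubly exponential prices. The triple integrator is one such system. Inside the two families, with rational data, prices are at most $2^{O(N^2)}$. The lower bound comes from counting induced constraints with a theorem of Elekes, Nathanson and Ruzsa [10]: there are so many that two must be almost parallel.

## 2. Prices and Penalties

We use the scenario tree of [1], with node set $I$, root $0$, successor sets $I_+(i)$ and node probabilities $\pi_i>0$. Its depth is at most $N\ge1$, and no node has more than $b$ successors. The *height* of a node is the depth of the subtree below it. For states $x_i\in\mathbb R^d$ and controls $u_i\in\mathbb R^n$, the problem is

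$$(\mathcal P)\qquad\begin{array}{l}\text{minimize } \Phi(u)=\sum_{i\in I}\pi_i\,p_i{\cdot}u_i\ \text{ subject to } C_ix_i+D_iu_i\ge q_i \text{ for } i\in I,\\ \text{where } x_0=a \text{ and } x_j=A_ix_i+B_iu_i \text{ for } j\in I_+(i).\end{array}$$

The matrices in the dynamics carry the index of the node where the control is chosen. In [1] they may depend on the successor. That case is brought into the present form by taking the preceding state and control together as the state, which replaces $d$ by $d+n$.

Let $E_i$ denote conditional expectation over the successors of $i$, read as $0$ at terminal nodes. The dual problem of [1] becomes

$$(\mathcal D)\qquad\begin{array}{l}\text{maximize } \sum_{i\in I}\pi_i\,q_i{\cdot}v_i-a{\cdot}y_0\ \text{ subject to } v_i\ge0,\\ y_i=A_i^*E_i\{y_{i_+}\}+C_i^*v_i,\qquad B_i^*E_i\{y_{i_+}\}+D_i^*v_i=p_i.\end{array}$$

Multiply the two equations by $\pi_ix_i$ and $\pi_iu_i$ and sum over $i$. For any dual feasible $(y,v)$ and any control $u$, feasible or not, this gives

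$$\Phi(u)=\sum_{i\in I}\pi_i\,v_i{\cdot}(C_ix_i+D_iu_i)-a{\cdot}y_0.\tag{2.1}$$

When the optimal value is finite, we measure prices by

$$\kappa(\mathcal P)=\min\big\{\|v\| : (y,v)\text{ solves }(\mathcal D)\big\},\qquad\|v\|=\sum_{i\in I}\pi_i|v_i|_1 .$$

The weights $\pi_i$ keep a price from counting as large merely because its node is unlikely.

Let $\varepsilon(u)\ge0$ be the largest amount by which $u$ violates a scalar constraint. Call $\Gamma$ an *error constant* if every $u$ lies within $\Gamma\varepsilon(u)$ of a feasible control in the maximum norm. The following facts are standard.

**Theorem 1** (prices as penalty weights)**.** *Let $(\mathcal P)$ have finite optimal value.*

(a) *$\kappa(\mathcal P)$ is the least $r\ge0$ such that $\Phi(u)+r\varepsilon(u)\ge\min(\mathcal P)$ for all $u$.*

(b) *It is also the least $\sum_i\pi_i|r_i|_1$ over vectors $r_i\ge0$ such that the optimal value is unchanged when the constraints are replaced by node costs $r_i{\cdot}(q_i-C_ix_i-D_iu_i)_+$.*

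(c) *If $|p_i|_\infty\le1$ for all $i$ and $\Gamma$ is an error constant, then $\kappa(\mathcal P)\le n(N+1)\Gamma$.*

**Proof.** The penalized problems are linear programs. Their duals are $(\mathcal D)$ with the added constraint $\|v\|\le r$ in (a), and with $v_i\le r_i$ in (b). Part (c) follows from (a), since $\sum_i\pi_i\le N+1$. □

## 3. Upper Bounds

We need the following form of Hoffman's error bound, from [6, Theorem 5].

> Let $M$ be an integer matrix with $l$ columns whose subdeterminants are at most $\Delta'\ge1$ in absolute value. If $Mz\ge g$ is solvable, then any point violating it by at most $\varepsilon$ is within $l\Delta'\varepsilon$ of a solution in the maximum norm. $\qquad(3.1)$

Induced constraints are generated by eliminating controls, and each elimination multiplies coefficients inherited from different successors. The point of the next proof is that at most $d-1$ of these factors matter. Once $d$ independent normals take part, they span the state space and their individual coefficients drop out.

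**Theorem 2** (bounds by state dimension)**.** *Let $(\mathcal P)$ be feasible, and let the entries of all $A_i,B_i,C_i,D_i$ be integers of absolute value at most $\Delta$. Then $2^{c\gamma(N)}$ is an error constant for some $c$ depending only on $d,n,\Delta$. If also the optimal value is finite and $|p_i|_\infty\le1$, then $\kappa(\mathcal P)\le n(N+1)2^{c\gamma(N)}$.*

**Proof.** Here $c$ stands for various constants depending only on $d,n,\Delta$. Fix a control $u$ with trajectory $x$, and put $\varepsilon=\varepsilon(u)$. Let $K_i$ be the set of states at $i$ from which all constraints in the subtree at $i$ can be met. It is nonempty because $(\mathcal P)$ is feasible. For a sufficiently large constant $c_1$, put

$$H_{-1}=1,\qquad H_t=c_1H_{t-1}^{\,d-1}.$$

We claim that if $i$ has height $t$, then $K_i$ is described by finitely many inequalities $h{\cdot}x\ge\rho$ such that

$$h\in\mathbb Z^d,\qquad |h|_\infty\le H_t,\qquad h{\cdot}x_i\ge\rho-H_0\cdots H_t\,\varepsilon.\tag{3.2}$$

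Assume this at the successors of $i$, list all their inequalities as $h_l{\cdot}x\ge\rho_l$, and write $H=H_{t-1}$. The list is empty when $t=0$. Then $K_i$ consists of the states $x'$ for which the system

$$C_ix'+D_iu'\ge q_i,\qquad h_l{\cdot}(A_ix'+B_iu')\ge\rho_l\ \text{ for all } l\tag{3.3}$$

has a solution $u'$. By the Farkas lemma, $K_i$ is described by the combinations of these inequalities whose weights generate the extreme rays of the cone

$$\Big\{(\nu,\lambda)\ge0 : D_i^*\nu+B_i^*\textstyle\sum_l\lambda_lh_l=0\Big\}.$$

Such a combination has normal $C_i^*\nu+A_i^*\sum_l\lambda_lh_l$. On the support of an extreme ray, the defining equation has a one-dimensional solution space, so the support has at most $n+1$ members. Let $s$ of them belong to $\lambda$. There are three cases.

*The $s$ vectors $h_l$ are dependent.* Their dependence, with $\nu=0$, solves the equation and so spans the solution space. The combined inequality has zero normal, and it can be discarded because $K_i\ne\emptyset$.

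*They are independent and $s\le d-1$.* Cramer's rule gives an integer generator, each entry of which is, up to sign, a minor omitting that entry's column. Hence $|\nu|_\infty\le cH^s$ and $|\lambda|_\infty\le cH^{s-1}$. The normal is integral and bounded by $cH^{d-1}$.

*They are independent and $s=d$.* Substitute $\eta=\sum_l\lambda_lh_l$, an invertible change of variables. The equation becomes $D_i^*\nu+B_i^*\eta=0$, with coefficients bounded by $\Delta$. We can therefore scale $(\nu,\eta)$ to be integral and bounded by $c$, and the normal is then likewise integral and bounded. Since the $h_l$ form a nonsingular integer matrix, $|\lambda|_\infty\le cH^{d-1}$.

In the last two cases the weights sum to at most $cH^{d-1}$. This proves (3.2).

We now repair $u$ forward in time, starting from $\bar x_0=a\in K_0$. Suppose $i$ has height $t$, that $\bar x_i\in K_i$, and that $|\bar x_i-x_i|_\infty\le\delta$ with $\delta\ge H_0\cdots H_N\varepsilon$. System (3.3) with $x'=\bar x_i$ is solvable, and $u_i$ violates it by at most $cH_{t-1}\delta$. Its matrix in $u'$ has subdeterminants at most $cH_{t-1}^n$. By (3.1) it has a solution $\bar u_i$ within $cH_{t-1}^{n+1}\delta$ of $u_i$. The next state lies in $K_j$ for every successor $j$ and satisfies an estimate of the same form.

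Heights decrease along each path, so we obtain an error constant with

$$\log\Gamma\le c\sum_{t=0}^N(1+\log H_t).$$

The right side is $O(N)$ for $d=1$, $O(N^2)$ for $d=2$, and $O((d-1)^N)$ for $d\ge3$.

It remains to bring in $b$. Apply (3.1) to the entire system in states and controls, writing the dynamics as pairs of inequalities. There are $(d+n)|I|$ columns, and each row has bounded Euclidean norm. Hadamard's inequality gives $\log\Gamma\le c|I|$. Finally, $|I|\le N+1$ when $b=1$, and $|I|\le2b^N$ otherwise. □

## 4. Examples Attaining the Bounds

All three examples have the dynamics $x_{i_+}=u_i$, the initial state $a=0$, and the constraints $0\le u_i\le1$. At each stage an outcome $\omega$ is drawn uniformly and independently of the past, and it selects which further inequalities are imposed. This needs only random right-hand sides. Each of those inequalities has the form $l(x,u)\ge0$ and is redundant on the unit cube when relaxed to $l(x,u)\ge-2$.

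**Theorem 3** (sharpness)**.** *There are problems $(\mathcal P)$ of depth $N$ and optimal value $0$ with*

(a) *$d=n=1$, $b=1$ and $\kappa(\mathcal P)\ge2^N$;*

(b) *$d=n=2$, $b=2$ and $\kappa(\mathcal P)\ge2^{N(N-1)/2}$;*

(c) *$d=n=k+1$, $b=k$ and $\kappa(\mathcal P)\ge2^{k^N}$, for any given $k\ge2$.*

*The same lower bounds hold for $|y_0|_\infty$ in every dual solution. The costs are deterministic with $|p_i|_\infty\le1$, and all entries of the matrices and right-hand sides lie in $\{0,\pm1,\pm2\}$. Apart from a terminal constraint, the matrices are the same at every node and the right-hand sides after the root are independent and identically distributed.*

**Proof.** We start with (c). Write $x=(x^0,\dots,x^k)$, and likewise for $u$. On outcome $\omega\in\{1,\dots,k\}$ impose

$$u^0\le2x^{\omega-1},\qquad u^k\ge x^\omega .$$

At terminal nodes add $u^k\le u^0$. The root is assigned $\omega=1$, and the only cost is $-u^k$ at the root.

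Let $g_{-1}=1$ and $g_t=2g_{t-1}^k$, so that $\log_2g_N=1+k+\dots+k^N$. We claim that a state $x$ in the unit cube is feasible at a node of height $t$ with outcome $\omega$ exactly when $x^\omega\le g_tx^{\omega-1}$.

For $t\ge1$, induction shows that the successors together require $u^l\le g_{t-1}u^{l-1}$ for $l=1,\dots,k$. Hence

$$x^\omega\le u^k\le g_{t-1}^ku^0\le g_tx^{\omega-1}.\tag{4.1}$$

For $t=0$ this follows from the terminal constraint. Conversely, if $x^\omega\le g_tx^{\omega-1}$, all requirements are met by $u^l=\min\{1,\,2g_{t-1}^lx^{\omega-1}\}$. This proves the claim.

For $a=0$, (4.1) shows that the optimal value is $0$. For $a'=(1/g_N,0,\dots,0)$, the control just described has cost $-1$. Dual feasibility does not depend on the initial state, so weak duality at $a'$ gives $y_0^0\ge g_N$ for every dual solution at $a=0$. Started from $a=0$, the same control violates just one constraint, by $2/g_N$. Theorem 1(a) gives $\kappa(\mathcal P)\ge g_N/2$.

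For (b), write $x=(x^1,x^2)$. On outcome $1$ impose $u^1\le2x^1$ and $u^2\ge x^2$. On outcome $2$ impose $u^1\le x^2$. At terminal nodes add the constraint $u^2\le u^1$ and the cost $-u^2$. The root is assigned outcome $2$.

A control $u\in[0,1]^2$ at height $t$ is compatible with the later constraints, including the terminal one, exactly when $u^2\le2^tu^1$. Necessity follows by induction through outcome $1$. For sufficiency, answer outcome $1$ with $(\min\{1,2u^1\},u^2)$ and outcome $2$ with $0$. It follows that from $a=0$ all feasible controls vanish.

From $a'=(0,2^{-N(N+1)/2})$, use $u=(x^2,2^tx^2)$ along the scenario in which every outcome is $2$, and continue feasibly elsewhere. That scenario ends with $u^2=1$, so the cost is at most $-2^{-N}$. The arguments used in (c) now give both bounds.

For (a), take a single scenario with $u\le2x$ and terminal cost $-u$, and compare $a=0$ with $a'=2^{-N-1}$. □

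Unused components can be added to states and controls. Theorems 2 and 3 therefore show that, for fixed $b$, $n\ge d$ and $\Delta\ge2$, the worst case of $\log\kappa(\mathcal P)$ has exactly the order (1.1).

In example (c), inadequate penalties cause a large error. If no penalty weight exceeds $r$, the penalized optimal value is at most $-1+r2^{-k^N}$, whereas the true value is $0$. With three state variables and twenty coin tosses, reducing the error to $1/2$ takes a weight of more than a million binary digits.

## 5. Induced Subspaces and Their Number

We turn to dynamics that are given in advance. Fix an invertible $A\in\mathbb R^{d\times d}$ and a vector $B\in\mathbb R^d$. Assume *controllability*, meaning that $B,AB,\dots,A^{d-1}B$ is a basis. Write the characteristic polynomial of $A$ as

$$\chi(z)=\chi_0(z^m)\ \text{ with } m \text{ as large as possible},\qquad e=\deg\chi_0=d/m.$$

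Call $\chi_0$ *geometric* if $\chi_0(z)=z^e+\rho z^{e-1}+\dots+\rho^e$ for some $\rho\neq0$. This always holds when $e=1$. Call the system *exceptional* if $\chi_0$ is geometric or $e=2$.

The first step is to find a suitable configuration among the directions in which the control acts. A *circuit* is a minimal linearly dependent subfamily of a family of vectors. We use the basic fact that being equal or lying in a common circuit is an equivalence relation [11, §4.1].

**Theorem 4** (five control directions)**.** *If the system is not exceptional, there are vectors $P_1,\dots,P_5$ and a list $W$ of $d-3$ vectors, all of the form $A^{-s}B$ with $s\ge1$, such that*

$$(W,P_1,P_2,P_3)\quad\text{and}\quad(W,P_4,P_5,P_l)\ \text{ for } l=1,2,3\quad\text{are bases of }\mathbb R^d.\tag{5.1}$$

**Proof.** Any integer exponents will do, since the whole configuration can afterward be multiplied by a power of $A^{-1}$. Let $Q$ contain one vector from each proportionality class of the family $(A^{mj}B)_{j\in\mathbb Z}$. Its span has dimension $e\ge3$.

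First, $|Q|\ge e+2$. Indeed, if $|Q|=M$ is finite, the directions repeat with period $M$, so $\chi_0$ divides some $z^M-c$. The case $M=e$ contradicts the maximality of $m$. The case $M=e+1$ makes $\chi_0$ geometric.

Next, any two members of $Q$ lie in a common circuit. The equivalence relation on the indices $j$ is invariant under translation, so it is congruence modulo a subgroup of $\mathbb Z$. The exponents occurring in $\chi_0$ index a circuit, include $0$, and have greatest common divisor $1$. The subgroup is therefore $\mathbb Z$.

Every circuit in $Q$ has at least three members, and some circuit $\Omega$ has at least four. To see this, suppose $\{w_1,w_2,w_3\}$ is a circuit and take $w_4\in Q$ outside its span. If a circuit through $w_1$ and $w_4$ has only one more member $w_5$, then $\{w_2,w_3,w_4,w_5\}$ is a circuit.

Since $|\Omega|\le e+1<|Q|$, some circuit $\Omega'$ meets both $\Omega$ and its complement. Choose it with $\Omega'\setminus\Omega$ smallest. We claim that the space $R$ of linear relations on $\Omega\cup\Omega'$ has dimension two.

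Given a relation, subtract a multiple of the relation of $\Omega'$ so as to remove one member of $\Omega'\setminus\Omega$. Suppose another member of $\Omega'\setminus\Omega$ remains in the support. It lies in a circuit within that support. This circuit cannot be a proper subset of $\Omega'$, so it meets $\Omega$, contrary to the choice of $\Omega'$. What remains is thus a multiple of the relation of $\Omega$, and the claim follows.

Each member of $\Omega\cup\Omega'$ defines a nonzero linear form on $R$, namely its coefficient. Put two members in the same class if their forms are proportional. There are at least five members. There are at least three classes, as one sees from $\Omega\setminus\Omega'$, $\Omega'\setminus\Omega$ and $\Omega\cap\Omega'$. The complement of any class supports a nonzero relation and so has at least three members.

We can therefore select five members with at most two from any class. Label them so that $P_1,P_2,P_3$ lie in three different classes and $P_4,P_5$ lie in two different classes. Removing from $\Omega\cup\Omega'$ any two members of different classes leaves a basis of its span. Let $W$ consist of the unselected members, together with vectors $A^jB$ forming a basis of a complement of that span. Then (5.1) holds. □

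Consider now a complete binary tree of depth $t$ with dynamics $x_{i_+}=Ax_i+Bu_i$. A *pattern* declares each control to be either free or locked at $0$, and each terminal state to be either free or required to vanish. The initial states from which a pattern can be satisfied form a subspace. Let $\mathcal K_t$ be the collection of these subspaces, and let $\mathcal J_t=\{K\cap K':K,K'\in\mathcal K_t\}$. Then

$$\mathcal K_0=\big\{\{0\},\mathbb R^d\big\},\qquad\mathcal K_{t+1}=\big\{A^{-1}J,\ A^{-1}(J+\mathbb RB) : J\in\mathcal J_t\big\}.$$

We have $\mathcal K_t\subset\mathcal J_t$, and both collections increase with $t$, by induction. Iterating the recursion shows that, for $j\ge1$,

$$J\in\mathcal J_t,\ \ \Sigma\subset\{1,\dots,j\}\quad\Longrightarrow\quad A^{-j}J+\operatorname{span}\{A^{-s}B:s\in\Sigma\}\in\mathcal K_{t+j}.\tag{5.2}$$

There are doubly exponentially many patterns, but different patterns can yield the same subspace. To limit such coincidences we use the following result of Elekes, Nathanson and Ruzsa [10].

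> There is an absolute constant $c>0$ such that, if $F$ is strictly convex or strictly concave on an open interval and $T$ is a finite subset of that interval, then $|\{\tau+F(\tau'):\tau,\tau'\in T\}|\ge c|T|^{5/4}$. $\qquad(5.3)$

**Theorem 5** (growth of induced subspaces)**.** *If the system is not exceptional, there is $\theta>1$ such that $|\mathcal K_t|\ge2^{\theta^t}$ for all large $t$.*

**Proof.** Take the configuration of Theorem 4 and put $L=\operatorname{span}\{P_4,P_5\}$. Let $S_t$ be the set of one-dimensional subspaces of $L$ that belong to $\mathcal J_t$. We consider only $t$ so large that, by (5.2), $\mathcal K_t$ contains the span of every subfamily of the configuration. With $c$ as in (5.3), fix an integer $M_0>6$ such that

$$c\big((M-6)/6\big)^{5/4}\ge M^{6/5}\quad\text{for all } M\ge M_0.\tag{5.4}$$

*Step 1: an operation on $S_t$.* Let $j,j',\sigma$ be integers, and let $[\cdot,\cdot]$ be a nonzero alternating form on the plane $L$. For $\xi\in L$ define linear forms on $\mathbb R^d$ by

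$$f_\xi(x)=\det(W,P_1,A^{-j}\xi,x),\qquad f'_\xi(x)=\det(W,P_2,A^{-j}\xi,x).$$

Put $\alpha(\xi)=f_\xi(A^\sigma B)$ and $\alpha'(\xi)=f'_\xi(A^\sigma B)$. Define linear maps $G,G':L\to L$ by

$$f_\xi(A^{j'}x)=[G\xi,x],\qquad f'_\xi(A^{j'}x)=[G'\xi,x]\qquad\text{for } x\in L,$$

and set

$$\xi*\xi'=\alpha(\xi)\,G'\xi'-\alpha'(\xi')\,G\xi .$$

Call $(j,j',\sigma)$ *admissible* if $0\le\sigma<j'$ and $j$ is at least every exponent $s$ in the configuration. We claim that for admissible integers

$$\mathbb R\xi,\ \mathbb R\xi'\in S_t,\quad\xi*\xi'\ne0\quad\Longrightarrow\quad\mathbb R(\xi*\xi')\in S_{t+j+j'}.\tag{5.5}$$

The form $f''=\alpha(\xi)f'_{\xi'}-\alpha'(\xi')f_\xi$ satisfies $f''(A^{j'}x)=[\xi*\xi',x]$ on $L$, so it is nonzero. It follows that $f_\xi$ and $f'_{\xi'}$ are independent and do not both vanish at $A^\sigma B$. Therefore

$$\ker f''=(\ker f_\xi\cap\ker f'_{\xi'})+\mathbb RA^\sigma B .$$

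By (5.2), $\ker f_\xi=A^{-j}\mathbb R\xi+\operatorname{span}(W,P_1)$ lies in $\mathcal K_{t+j}$, and so does $\ker f'_{\xi'}$. A second application of (5.2) puts $A^{-j'}\ker f''$ in $\mathcal K_{t+j+j'}$. Its intersection with $L$ is $\mathbb R(\xi*\xi')$, which proves (5.5).

*Step 2: choice of the integers.* Begin with the inadmissible choice $j=j'=0$ and $A^\sigma B=P_3$. By (5.1), $G$ and $G'$ are then nonzero multiples of the identity. The forms $\alpha,\alpha'$ are independent on $L$, because their common kernel is $L\cap\operatorname{span}(W,P_3)=\{0\}$.

Fix once and for all nonzero vectors $\bar\xi$ and $\xi_0$ with

$$\mathbb R\bar\xi=L\cap\operatorname{span}(W,P_2,P_3),\qquad\mathbb R\xi_0=L\cap\operatorname{span}(W,P_1,P_3).$$

These two lines belong to $S_t$. For the present choice of integers they are $\ker\alpha'$ and $\ker\alpha$.

For any choice with $G,G'$ invertible, write

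$$\eta=\alpha\circ G^{-1},\quad\eta'=\alpha'\circ G'^{-1},\quad\beta=(\eta-\eta')\circ G,\quad\beta'=(\eta-\eta')\circ G'.$$

Consider the following conditions.

(i) $G$ and $G'$ are invertible, and $\eta,\eta'$ are independent.

(ii) The pairs $\alpha,\alpha'$ and $\alpha,\beta'$ are both independent.

(iii) The vectors $\xi_0,\dots,\xi_{M_0}$ defined by $\xi_{l+1}=\bar\xi*\xi_l$ are pairwise independent.

The inadmissible choice satisfies (i) and (ii), since there $\eta,\eta'$ are nonzero multiples of $\alpha,\alpha'$. For that choice $\xi*\xi'$ is a fixed nonzero multiple of $\eta(\xi)\xi'-\eta'(\xi')\xi$. If we scale so that $\eta(\bar\xi)=\eta'(\xi_0)=1$, then $\xi_l$ is a nonzero multiple of $\xi_0-l\bar\xi$. Thus (iii) holds as well.

After denominators are cleared, (i)–(iii) together say that one polynomial in the entries of $A^{-j}$, $A^\sigma$ and $A^{j'}$ is nonzero. Fix two of the integers and call the third $l$. The value of the polynomial is then a linear function of $Z^l$, where $Z$ is a direct sum of tensor powers of $A$ or of $A^{-1}$. Since $Z$ is invertible, the Cayley–Hamilton recurrence can be run backward. If the value vanished for all large $l$, it would vanish for every integer $l$.

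Any one of the three integers can thus be made arbitrarily large without losing (i)–(iii). Raising $j$, then $\sigma$, then $j'$ produces an admissible choice satisfying (i)–(iii), which we now fix. By (iii) and (5.5), $|S_t|\ge M_0$ for all large $t$.

*Step 3: expansion.* Direct substitution gives

$$\eta(\xi*\xi')=\alpha(\xi)\beta'(\xi'),\qquad\eta'(\xi*\xi')=\alpha'(\xi')\beta(\xi).$$

By (i), both $\zeta=\alpha/\beta$ and $\alpha'/\beta'$ are projective coordinates on the lines of $L$. Hence

$$\alpha'/\beta'=\mu(\zeta)=\frac{\mu_1\zeta+\mu_2}{\mu_3\zeta+\mu_4},\qquad\mu_1\mu_4-\mu_2\mu_3\ne0,$$

and (ii) gives $\mu_2\mu_4\ne0$. Suppose $\xi,\xi'$ have coordinates $\zeta,\zeta'$, with $\zeta$ and $\mu(\zeta')$ finite and nonzero. Then $\xi*\xi'\ne0$ and

$$\frac{\eta(\xi*\xi')}{\eta'(\xi*\xi')}=\frac{\zeta}{\mu(\zeta')}.\tag{5.6}$$

On either half-line write $\zeta=\pm\exp\tau$ and $F(\tau)=-\log|\mu(\zeta)|$. Then

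$$F''(\tau)=-\frac{(\mu_1\mu_4-\mu_2\mu_3)\,\zeta\,(\mu_2\mu_4-\mu_1\mu_3\zeta^2)}{(\mu_1\zeta+\mu_2)^2(\mu_3\zeta+\mu_4)^2}.$$

Remove the values $0$ and $\infty$, the zero and the pole of $\mu$, and the at most two further zeros of the numerator. At most six values are lost. At most six intervals remain, and on each of them $F$ is strictly convex or strictly concave.

One of these intervals contains the coordinates of at least $(|S_t|-6)/6$ members of $S_t$. Apply (5.3) to the logarithms of their absolute values. In view of (5.4)–(5.6),

$$|S_{t+j+j'}|\ge|S_t|^{6/5}\quad\text{for all large } t.$$

Thus $\log|S_t|$ grows at least geometrically. Since $|S_t|\le|\mathcal K_t|^2$, the theorem follows. □

## 6. Prices in Steering Problems

A *steering problem* for $(A,B)$ is a problem $(\mathcal P)$ on the complete binary tree of depth $N$, with transition probabilities $1/2$ and dynamics $x_{i_+}=Ax_i+Bu_i$. At each nonterminal node the scalar control is confined to a compact interval and has a cost coefficient with $|p_i|\le1$. At each terminal node the state is either free or required to equal a target. The intervals and targets may depend on the node, and equations are written as pairs of inequalities. Let $\kappa_N(A,B)$ be the supremum of $\kappa(\mathcal P)$ over the feasible steering problems.

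**Theorem 6** (classification of single-input systems)**.** *Let $A$ be invertible and $(A,B)$ controllable. The constants below depend on $(A,B)$.*

(a) *If $\chi_0$ is geometric, then $\kappa_N(A,B)\le2^{O(N)}$.*

(b) *If $e=2$ and $\chi$ has rational coefficients, then $\kappa_N(A,B)\le2^{O(N^2)}$.*

(c) *If the system is not exceptional, there is $\theta>1$ such that $\kappa_N(A,B)\ge2^{\theta^N}$ for all large $N$. This holds even when the initial state and all targets are $0$ and every interval is $\{0\}$ or $[-1,1]$.*

**Proof.** For $r$ modulo $m$, let $V_r$ be the span of the vectors $A^jB$ with $j\equiv r$. These spaces have dimension $e$, their direct sum is $\mathbb R^d$, and $AV_r=V_{r+1}$. In (a) and (b) it is enough, by Theorem 1(c), to find an error constant of the stated size.

(a) For $0\le r<m$ put $w_{r,s}=\rho^{-s}A^{r+ms}B$. These vectors have period $e+1$ in $s$. The only linear relation among $w_{r,0},\dots,w_{r,e}$ is that their sum vanishes. A control $u_i$ at depth $t$, where $N-1-t=r+ms$, contributes $(\rho^su_i)w_{r,s}$ to the terminal states below it.

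Let $z_i$ be the sum of the scaled controls $\rho^su$ over $i$ and those ancestors whose depth is congruent to that of $i$ modulo $m(e+1)$. A control bound is then a bound on a single $z_i$ or on a difference of two. By the relation just noted, a terminal equation also amounts to prescribing such differences, with absent variables read as $0$.

The constraint matrix in $z$ is therefore totally unimodular, and (3.1) gives the error constant $2^N$. The changes of variables and of constraints cost a factor $2^{O(N)}$.

(b) In the basis $B,\dots,A^{d-1}B$ the dynamics are rational. For each $r$, the component of the state at depth $t$ in $V_{r+t}$ evolves as a separate two-dimensional system. Every control enters exactly one of these $m$ systems, and the terminal equations split accordingly.

Let $g$ be a common denominator of the coefficients of $\chi$. Multiplying the states and controls at depth $t$ by $g^t$ makes all matrices integral and bounded. Theorem 2 with $d=2$ applies to each of the $m$ systems. The rescaling again costs a factor $2^{O(N)}$.

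(c) Put $t=N-d$. The orthogonal projections $\Pi_K$ onto the subspaces $K\in\mathcal K_t$ are distinct matrices with entries in $[-1,1]$. By the pigeonhole principle there are $K\ne K'$ in $\mathcal K_t$ with

$$\delta:=\|\Pi_K-\Pi_{K'}\|\le c\,|\mathcal K_t|^{-1/d^2},\tag{6.1}$$

where $c$ depends only on $d$. For large $N$ we have $\delta<1$ by Theorem 5, and then $K\not\subset K'$. Choose a unit vector $\xi\in K$ orthogonal to $K\cap K'$. The vector $\xi'=\Pi_{K'}\xi$ satisfies $|\xi-\xi'|\le\delta$.

Take $a=0$ and leave the first $d$ controls along one path free. The two successors of the last of those nodes share a state $x$, which by controllability is an invertible linear function of these $d$ controls. Below the two successors install patterns for $K$ and $K'$. Elsewhere lock the controls and leave the terminal states free. Confine all free controls to $[-1,1]$.

Choose the costs of the first $d$ controls so that $\Phi(u)=-c_0\,\xi{\cdot}x$, and let all other costs be $0$. A constant $c_0>0$ depending only on $(A,B)$ makes $|p_i|\le1$.

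Every feasible control has $x\in K\cap K'$ and hence cost $0$. In particular $u=0$ is optimal. By complementary slackness, every dual solution $(y,v)$ has zero multipliers on the bounds $\pm1$.

Now apply (2.1) to the following control, which need not respect those bounds. Steer to $x=\xi$. In the first subtree use controls that satisfy its pattern from $\xi$. In the second use controls that would satisfy its pattern from $\xi'$. All locked controls vanish, and every terminal state required to vanish equals either $0$ or $A^t(\xi-\xi')$. Therefore

$$c_0\le\|v\|\,\|A\|^t\,\delta .$$

Together with (6.1) this gives $\log_2\kappa(\mathcal P)\ge d^{-2}\log_2|\mathcal K_{N-d}|-O(N)$. Theorem 5 completes the proof, after a slight decrease of $\theta$. □

For rational $\chi$, the rescaling in (b) and Theorem 2 give $\kappa_N(A,B)\le2^{O(2^N)}$ in every case. A rational system covered by Theorem 6 thus has either $\log\kappa_N=O(N^2)$ or $\log\log\kappa_N=\Theta(N)$, and its characteristic polynomial tells which. Every chain of three or more integrators, with $\chi(z)=(z-1)^d$, is of the second kind.

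The proof does not identify the best $\theta$ for a given system. It also concerns the worst choice of intervals and targets, and says nothing about a randomly drawn one. On the other hand, the problems in Theorem 6(c) satisfy the strict feasibility condition (4.18) of [1] when their intervals and targets are entered through indicator functions, since $u=0$ lies in all the relative interiors involved. Restoring that constraint qualification therefore does not prevent doubly exponential prices.
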